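# Price Levels and Incentive Compatibility in a Kernel-Based Combinatorial Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Lahaie's theorem that his kernel-based combinatorial auction is $\epsilon$-incentive compatible for $\epsilon = 2(n-1)\kappa^2/\lambda$, with payments within $\epsilon$ of the VCG payments. Here $n$ is the number of buyers, $\kappa$ bounds the feature map, and $\lambda$ is the weight of the penalty term. Comparing the auction's prices with zero prices shows that no requested bundle costs more than $\epsilon$, and a buyer cannot gain more by lying than the price of the bundle it would receive by telling the truth. The proof uses no stability analysis, subgradients, or universal competitive equilibria. A small variation halves the constant.

## Introduction

An efficient auction can make truthful bidding a dominant strategy by charging Vickrey-Clarke-Groves (VCG) payments (Vickrey 1961; Clarke 1971; Groves 1973). These are defined through $n$ further allocation problems, one for each absent buyer. Mishra and Parkes (2007) show how to recover them from *universally* competitive prices, which clear all of these markets at once.

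Building on his kernel method for market clearing (Lahaie 2009), Lahaie (2010) proposes to solve a single penalized pricing problem and derive payments from its solution. He proves that these payments are within $\epsilon = 2(n-1)\kappa^2/\lambda$ of the VCG payments, and that the auction is therefore $\epsilon$-incentive compatible. His proof, the only earlier one we know of, first bounds the subgradients of the buyers' surplus functions. It then compares optimality conditions with and without a buyer, to show that prices are stable in the sense of Bousquet and Elisseeff (2002). Stability gives approximate universal competitiveness, whose errors are finally summed over the buyers and the seller.

In this work we replace those four steps with one observation: *the prices themselves are at most $\epsilon$*. A buyer's payment and its VCG payment both lie between zero and the price of its bundle, so they differ by at most $\epsilon$. We never price a market with a buyer removed, so we do not need the earlier proof's assumption that such markets clear.

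The tools are standard. Comparing a regularized minimizer with the zero vector is a familiar device in the theory of support vector machines (see Steinwart and Christmann 2008). Abernethy, Lahaie, and Telgarsky (2015, Proposition 3.4) bound the prices in programs of the present kind in terms of the largest value, in order to study convergence rates, and leave incentives aside. The fact that the auction's payment lies between the VCG payment and the bundle price is in Lahaie (2010), and we reprove it. Our contribution is the price bound with constant $\epsilon$, and the observation that it suffices for the theorem.

The next two sections describe the model and the auction. We then give the proof, and close with a discussion of the constant and the hypotheses.

## The Model

A seller offers $m$ indivisible items to $n$ buyers. Let $X=\{0,1\}^m$ be the set of bundles, with $\emptyset$ the empty bundle. Buyer $i$ is single-minded: it has value $v_i(x_i)\ge 0$ for every bundle containing its desired bundle $x_i$ and value zero for the others, and $v_i(\emptyset)=0$. Write $X_i=\{\emptyset,x_i\}$. Arbitrary valuations are treated in the discussion.

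An *allocation* is a vector $z=(z_1,\dots,z_n)$ of pairwise disjoint bundles. It is *efficient* if it maximizes $\sum_i v_i(z_i)$. Let $\mathcal A$ be the set of allocations with $z_i\in X_i$ for all $i$, and let $\mathcal A_{-h}$ consist of those members of $\mathcal A$ with $z_h=\emptyset$. Note that $\mathcal A_{-h}$ does not depend on buyer $h$'s valuation.

**Prices** Prices $p:X\to\mathbb R$, with $p(\emptyset)=0$, *support* an allocation $y\in\mathcal A$ if

$$v_i(z_i)-v_i(y_i)\le p(z_i)-p(y_i)\qquad\text{for all } i \text{ and } z_i\in X_i, \tag{1}$$

$$\sum_i p(z_i)\le\sum_i p(y_i)\qquad\text{for all } z\in\mathcal A. \tag{2}$$

That is, $y$ maximizes each buyer's surplus and the seller's revenue. A supported allocation is efficient. Indeed, summing (1) and applying (2) shows that it has the highest total value in $\mathcal A$, and any allocation can be shrunk to a member of $\mathcal A$ with the same total value.

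**Payments** An auction maps reported valuations to an allocation and a vector of payments. Fix the reports $v_i$ of the buyers $i\ne h$. Let $(y,r)$ be the outcome when $h$ reports its true valuation $v_h$, and let $(y',r')$ be the outcome when it misreports its value, its bundle, or both. The auction is *$\epsilon$-incentive compatible* if every such pair of outcomes satisfies

$$v_h(y'_h)-r'_h\le v_h(y_h)-r_h+\epsilon .$$

## The Auction

**Kernels** The price structure is set by a feature map $\phi$ from $X$ to a real Hilbert space, with $\phi(\emptyset)=0$ and $\|\phi(x)\|\le\kappa$ for all $x$. A vector $p$ in this space defines prices $p(x)=\langle p,\phi(x)\rangle$.

**Formulation** Given the reports, the surplus functions of the buyers and the seller are

$$\pi_i(p)=\max_{x\in X_i}\,[v_i(x)-p(x)],\qquad \bar\pi(p)=\max_{z\in\mathcal A}\sum_i p(z_i).$$

For a fixed $\lambda>0$, the auction computes the vector $p$ that minimizes

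$$L(p)=\sum_{i=1}^n\pi_i(p)+\bar\pi(p)+\frac\lambda2\|p\|^2 .$$

This is program (D) of Lahaie (2010) with its surplus variables eliminated. The accompanying primal program supplies an allocation $y\in\mathcal A$.

Lahaie's results concern runs that *clear the market*, meaning that $p$ supports $y$. He uses this in his Propositions 2 and 3, and through them for both runs compared in his Theorem 1. We make the same standing assumption, and show in the discussion that the theorem fails without it. We need nothing else about how $y$ is found.

**Payment Rule** Buyer $h$'s VCG payment $q_h$, and the payment $r_h$ that the auction charges, are

$$q_h=\max_{z\in\mathcal A_{-h}}\sum_{i\ne h}[v_i(z_i)-v_i(y_i)],\qquad
r_h=\max_{z\in\mathcal A_{-h}}\sum_{i\ne h}[p(z_i)-p(y_i)] .$$

## Incentive Compatibility

From here on, $\epsilon=2(n-1)\kappa^2/\lambda$.

**Price Levels** We first show that the penalty term keeps prices low, whatever the reported values.

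**Lemma 1** *The minimizer $p$ of $L$ satisfies $p(x)\le\epsilon$ for every buyer $i$ and every $x\in X_i$.*

*Proof.* Let $\mu\ge p(\emptyset)=0$ be the largest of these prices. When prices move from $0$ to $p$, each buyer's surplus falls by at most $\mu$. The seller's surplus rises from $0$ to at least $\mu$, since it can sell the most expensive bundle alone. Hence

$$0\ \ge\ L(p)-L(0)\ \ge\ -n\mu+\mu+\frac\lambda2\|p\|^2 .$$

Together with the Cauchy-Schwarz inequality, this gives $\mu^2\le\kappa^2\|p\|^2\le\epsilon\mu$. Thus $\mu\le\epsilon$. □

**VCG Payments** The lemma confines both payments to the interval $[0,\epsilon]$, which yields Lahaie's Proposition 3.

**Proposition 1** *For each buyer $h$,*

$$0\le q_h\le r_h\le p(y_h)\le\epsilon .$$

*In particular, $r_h\ge q_h\ge r_h-\epsilon$.*

*Proof.* For the first inequality, take $z$ in the definition of $q_h$ to be $y$ with $h$'s bundle removed. The second is (1), summed over $i\neq h$. The third is (2), applied to $z\in\mathcal A_{-h}$. The fourth is Lemma 1. □

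His main theorem follows.

**Theorem 1** *With payments $r$, the auction is $\epsilon$-incentive compatible, where $\epsilon=2(n-1)\kappa^2/\lambda$.*

*Proof.* Let primes mark the run in which $h$ misreports. Then

$$r'_h\ \ge\ q'_h\ \ge\ \sum_{i\ne h}[v_i(y_i)-v_i(y'_i)]\ \ge\ v_h(y'_h)-v_h(y_h).$$

The first inequality is from Proposition 1. The second holds because $y$ with $h$'s bundle removed lies in $\mathcal A_{-h}$. The third is the efficiency of $y$. Since $r_h\le\epsilon$ by Proposition 1,

$$v_h(y'_h)-r'_h\ \le\ v_h(y_h)\ \le\ v_h(y_h)-r_h+\epsilon . \qquad\square$$

## Discussion

**Arbitrary Valuations** Lahaie notes that his results extend to arbitrary valuations with personalized prices. The proofs above cover this case as well. Take $X_i=X$, and let buyer $i$ face prices $\langle p,\phi(x,i)\rangle$, where $\phi(\emptyset,i)=0$ and $\|\phi(x,i)\|\le\kappa$. Every step remains valid when the price of a bundle is read as its price to the buyer concerned.

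**The Constant** Lemma 1, Proposition 1, and Theorem 1 all hold with $\epsilon/2$ in place of $\epsilon$. To see this, compare $p$ with $tp$ for $0\le t<1$. When prices move from $tp$ to $p$, each buyer's surplus falls by at most $(1-t)\mu$, and the seller's rises by $(1-t)\bar\pi(p)\ge(1-t)\mu$. Therefore

$$0\ \ge\ L(p)-L(tp)\ \ge\ -(1-t)(n-1)\mu+\frac\lambda2(1-t^2)\|p\|^2 .$$

Dividing by $1-t$ and letting $t\to1$ gives $\lambda\|p\|^2\le(n-1)\mu$. Cauchy-Schwarz then yields $\mu\le(n-1)\kappa^2/\lambda$, and the other two proofs are unchanged.

**Market Clearing** The standing assumption cannot be weakened to efficiency of the allocation. Take one item, $\phi(x)=x$, $\kappa=\lambda=1$, and two buyers, so that $\epsilon=2$. If both reported values exceed $1$, the convex function $L$ equals a constant plus $p^2/2-p$ near $p=1$. The item's price is therefore $1$, and both buyers demand it. Suppose the auction nevertheless awards the item to the higher bidder and charges $r$. With true values $10$ and $9$, the second buyer can raise its surplus from $0$ to $8$ by reporting $11$.

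Finally, the proof clarifies what the guarantee says. By Proposition 1, the market can clear only if $\lambda$ is small enough that $\epsilon$ is at least every buyer's VCG payment. No choice of kernel or penalty term can therefore make this error bound smaller than the payments being approximated. The actual error $r_h-q_h$ may be far smaller, and bounding it in terms of the instance at hand is a natural question for further work.
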